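\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{Lower bounds for local algorithms in\\ minimum information dependence modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that conditional inference in a minimum information dependence model can be fully efficient while the local algorithms that implement it fail. The example is the one-parameter exchangeable Gaussian model with a fixed number $d\ge3$ of variables, whose sum has standard deviation of order $n^{-\gamma}$ at sample size $n$. The conditional maximum likelihood estimator is asymptotically normal and efficient for $0<\gamma<d-1$, and with high probability does not exist for $\gamma>d-1$. For $1<\gamma<d-1$, consider any Markov chain that preserves the conditional distribution at the true parameter and rearranges blocks of at most $n^\kappa$ observations, where $\kappa<(\gamma-1)/(d-2)$. It needs $\exp(n^c)$ steps to mix for some $c>0$, even if it starts from the data and updates disjoint blocks in parallel. The pseudo likelihood estimator misses the $\sqrt n$ rate for $1<\gamma<2$, and with high probability does not exist for $\gamma>2$. A superpolynomial lower bound on mixing is also obtained in a fixed trivariate model with specially chosen marginals that have all moments.
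\end{abstract}

\section{Introduction}

The minimum information dependence model of Sei and Yano (2024) joins $d$ arbitrary marginal densities through an interaction $e^{\theta h(x)}$. The marginals disappear after conditioning on the marginal order statistics. What remains is an exponential family on the ways of recombining the observed values into $n$ observations, and its maximizer is the conditional maximum likelihood estimator (CLE). Since the normalizing constant is a sum over $d$ permutations, Sei and Yano proposed two computational methods: a Metropolis chain called the exchange algorithm, and a pseudo likelihood estimator (PLE). Both are built from swaps of one coordinate between two observations. They found PLE only moderately less accurate than CLE in simulations, conjectured that CLE is efficient on infinite sample spaces, and asked for samplers that mix faster or run in parallel.

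In this paper, we show that such improvements have a limit once $d\ge3$. We take standard normal variables with a common negative correlation, chosen so that
\[
x_1+\cdots+x_d\sim N(0,d\ep^2),\qquad \ep=n^{-\gamma},
\]
and estimate the single dependence parameter $\theta$. This describes variables that satisfy a linear identity up to a small error. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Behavior with high probability for fixed $d\ge3$. Rates refer to $\hat\theta/\theta-1$. A row is an observation, and it is frozen if it stays intact for $\exp(n^c)$ steps, for some $c>0$. The third range is empty if $d=3$.}\label{tab}
\medskip
\fbox{\begin{tabular}{c|ccc}
 & CLE & exchange algorithm at the true $\theta$ & PLE\\\hline
$0<\gamma<1$ & efficient & almost no row is frozen & not studied\\
$1<\gamma<2$ & efficient & almost all rows are frozen & slower than $\sqrt n$\\
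$2<\gamma<d-1$ & efficient & all rows are frozen & does not exist\\
$d-1<\gamma$ & does not exist & not studied & does not exist
\end{tabular}}
\end{table}

The statistical threshold is sharp: CLE is efficient if $n^{d-1}\ep\to\infty$ and fails to exist if $n^{d-1}\ep\to0$ (Theorem~\ref{thm:cle}). The exchange algorithm freezes much earlier, at $\gamma=1$. The same happens to every sampler that rearranges blocks of at most $n^\kappa$ observations with $\kappa<(\gamma-1)/(d-2)$ (Theorem~\ref{thm:frozen}). This exponent approaches one as $\gamma$ approaches $d-1$. Pseudo likelihoods of the same order fail for $\gamma>2$ (Theorem~\ref{thm:ple}). In these results $|\theta|$ grows with $n$, but suitable marginals produce slow mixing at a fixed $\theta$ as well (Theorem~\ref{thm:fixed}).

A count explains the gap between the thresholds. A swap preserves the linear identity only if two values of one variable are within $\ep$ of each other, and a given value has about $n\ep$ such neighbors. The same value has $n^{d-1}$ possible sets of partners, of which about $n^{d-1}\ep$ satisfy the identity. If $n\ep\ll1\ll n^{d-1}\ep$, there are many plausible recombinations, but small moves do not reach them. This window is empty for $d=2$, where the conditional distribution can always be sampled approximately in polynomial time (Jerrum, Sinclair and Vigoda, 2004).

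Efficiency of CLE is classical for contingency tables; see Theorem~3 of Sei and Yano (2024), which is due to Haberman. The information in two unpaired samples is the subject of the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025; Gong, Wu and Xu, 2026). Our second moment calculation extends the cycle decomposition used in that literature to $d$ samples, where cycles become $d$-regular graphs. Our first moment calculation similarly extends the counting of augmenting cycles by Kunisky and Niles-Weed (2022).

Known obstructions to local moves on matchings and tables use specially designed instances (De Loera and Onn, 2006; Dyer, Jerrum and M\"uller, 2017), whereas Theorem~\ref{thm:frozen} concerns a typical Gaussian sample. For multi-index matchings with independent weights, frozen and hard phases were predicted by the cavity method (Martin, M\'ezard and Rivoire, 2004; Adomaityte et al., 2022). The idea of deducing freezing from a forbidden range of distances comes from random constraint satisfaction and the overlap gap property (Achlioptas and Coja-Oghlan, 2008; Gamarnik, 2021).

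Section~\ref{sec:model} defines the model and the class of algorithms. Section~\ref{sec:inference} states the results, and Section~\ref{sec:future} lists what they leave open. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{The model and local algorithms}\label{sec:model}

This section fixes the Gaussian family and makes the notion of a local algorithm precise. The number $d\ge3$ is fixed throughout.

\subsection{Definition}

Put $S(x)=x_1+\cdots+x_d$. For $0<\lambda<1$, let $p_\lambda$ be the centered Gaussian density on $\R^d$ with unit variances and common correlation $-(1-\lambda)/(d-1)$. The smallest eigenvalue of its covariance matrix is $\lambda$, and we write $\lambda=\ep^2$. Explicitly,
\begin{equation}\label{eq:density}
p_\lambda(x)=\frac{a^{(d-1)/2}}{(2\pi)^{d/2}\ep}\exp\Big(-\frac a2|x|^2-\frac\beta2S(x)^2\Big),
\qquad a=\frac{d-1}{d-\lambda},\quad \beta=\frac{1-\lambda}{\lambda(d-\lambda)}.
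\end{equation}
This is the minimum information dependence model with standard normal marginals, canonical statistic $h(x)=\sum_{i<j}x_ix_j$ and canonical parameter $\theta=-\beta$. The Fisher information of one observation about $\theta$ is
\[
\I=\frac{d^2}{2}\Big(\frac1{\lambda^2}+\frac{d-1}{(d-\lambda)^2}\Big)^{-1}.
\]
We observe independent $x(1),\ldots,x(n)$ from $p_\lambda$, where $\lambda\le1/2$ may depend on $n$. In this range, $\beta\asymp\lambda^{-1}$ and $\I\asymp\lambda^2$.

Let $M_i(1)<\cdots<M_i(n)$ be the sorted values of the $i$-th variable, and let $M=(M_1,\ldots,M_d)$. With $\Sym_n$ the symmetric group, we call $\pi\in\Sym_n^d$ an \emph{arrangement}. Its \emph{rows} are the $n$ vectors $(M_i(\pi_i(t)))_{i=1}^d$, and $h_*(\pi)$ is the sum of $h$ over the rows. The data correspond to one arrangement $\pi^{(0)}$, whose conditional distribution is
\begin{equation}\label{eq:cond}
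f(\pi\mid M;\theta)=\frac{e^{\theta h_*(\pi)}}{\sum_{\tilde\pi\in\Sym_n^d}e^{\theta h_*(\tilde\pi)}}
\end{equation}
(Sei and Yano, 2024, Lemma~1). CLE is a maximizer $\hat\theta\in\R$ of $f(\pi^{(0)}\mid M;\cdot)$. Up to a function of $M$, the statistic $2h_*(\pi)$ is the sum of $S^2$ over the rows.

\subsection{Local algorithms}

Two arrangements $\pi$ and $\pi'$ define a bipartite multigraph. Its vertices are the rows of $\pi$ and the rows of $\pi'$. Each of the $dn$ observed values is an edge, joining the row of $\pi$ and the row of $\pi'$ that contain it. The graph is $d$-regular, so a connected component has the same number of vertices on both sides. We call this number its \emph{size}. A component of size one is a row common to $\pi$ and $\pi'$. The \emph{width} of $(\pi,\pi')$ is the largest size of a component.

\begin{definition}
A \emph{sampler of width $\ell$} is a Markov chain on $\Sym_n^d$ whose transition kernels preserve $f(\cdot\mid M;\theta)$ and move from $\pi$ to $\pi'$ only if $(\pi,\pi')$ has width at most $\ell$. The kernels may be any measurable functions of $M$, $\theta$ and the step number.
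\end{definition}

Reversibility is not required, and the cost of a step is not restricted.

\begin{definition}
A \emph{pseudo likelihood of width $\ell$} is a finite product of factors
$e^{\theta h_*(\pi^{(0)})}/\sum_{\pi\in\mathcal N}e^{\theta h_*(\pi)}$,
where each set $\mathcal N$ contains $\pi^{(0)}$ and all pairs $(\pi^{(0)},\pi)$ with $\pi\in\mathcal N$ have width at most $\ell$.
\end{definition}

\begin{example}
The exchange algorithm picks a variable and two rows uniformly at random, and swaps the two values with the Metropolis acceptance probability. It has width two. So does a parallel version that treats $\lfloor n/2\rfloor$ disjoint pairs in one step. PLE maximizes the pseudo likelihood of width two that has one factor for each of the $d\binom n2$ swaps, with $\mathcal N$ consisting of the data before and after the swap. The conditional likelihood itself is a pseudo likelihood of width $n$.
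\end{example}

\begin{example}
The \emph{block sampler} picks $\ell$ rows uniformly at random and redraws their arrangement from the conditional distribution (\ref{eq:cond}) of those $\ell$ observations. It has width $\ell$.
\end{example}

\section{Inference}\label{sec:inference}

We first determine when exact conditional inference works, and then compare the local algorithms with it.

\subsection{Conditional maximum likelihood estimation}

\begin{theorem}\label{thm:cle}
Consider the model (\ref{eq:density}) with $d\ge3$ and $\ep^2\le1/2$.
\begin{enumerate}
\item[(1)] If $n^{d-1}\ep\to\infty$, then the Fisher information of $M$ about $\theta$ is $o(n\I)$. CLE exists with probability tending to one, and $\sqrt{n\I}\,(\hat\theta-\theta)\to N(0,1)$ in distribution.
\item[(2)] If $n^{d-1}\ep\to0$, then with probability tending to one CLE does not exist.
\end{enumerate}
\end{theorem}

In case (1), CLE attains the information bound of the full data with known marginals. This includes fixed $\ep$. If $\ep\to0$, the conclusion reads $\sqrt n(\hat\theta/\theta-1)\to N(0,2)$.

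Part (1) is proved in Appendix~\ref{app:cle} from two ingredients. A count of spanning forests shows that the Kullback--Leibler divergence of the law of $M$ from its law under independence is $o(n)$. Such a bound alone would not control alternatives at distance $n^{-1/2}$. However, the laws of $M$ form an Ornstein--Uhlenbeck flow, and along this flow the divergence bounds the Fisher information with a constant free of the dimension (Lemma~\ref{lem:fisher}). Part (2) is proved in Appendix~\ref{app:ple}.

\subsection{Sampling from the conditional distribution}

Let $\pi^{(0)},\pi^{(1)},\ldots$ be a sampler run at the true parameter and started from the data. An observed row is \emph{broken by time $L$} if it is missing from some $\pi^{(l)}$ with $l\le L$. Let $D_l$ be the total variation distance between $f(\cdot\mid M;\theta)$ and the law of $\pi^{(l)}$ given the data.

\begin{theorem}\label{thm:frozen}
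Consider the model (\ref{eq:density}) with $\ep=n^{-\gamma+o(1)}$ and $1<\gamma<d-1$. Fix $\kappa\ge0$ and $b>0$ such that
\[
(d-2)\kappa+b<\gamma-1,
\]
and put $L=\exp(n^{2b})$. For every sampler of width $O(n^\kappa)$, the following hold.
\begin{enumerate}
\item[(1)] With probability tending to one, at most $n^{2-\gamma+b+o(1)}=o(n)$ rows are broken by time $L$. In particular, none is broken if $b<\gamma-2$.
\item[(2)] $\min_{l\le L}D_l\to1$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:frozen}. For the exchange algorithm, it gives a mixing time of at least $\exp(n^c)$ for every $c<2(\gamma-1)$. No unfavorable initial state is involved, since the data are an exact draw from the target distribution.

The next result describes how far the hypotheses could be relaxed. Write $Z(\pi)$ for the score of the full likelihood with respect to $\theta$, evaluated at the rows of $\pi$. It differs from $h_*(\pi)$ by a function of $M$.

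\begin{theorem}\label{thm:converse}
Consider the model (\ref{eq:density}) with $\ep^2\le1/2$.
\begin{enumerate}
\item[(1)] If $n\ep\to\infty$ and $L\ep/n\to\infty$, then the exchange algorithm breaks all but $o_P(n)$ rows by time $L$.
\item[(2)] If $\ell\le n$ and $\ell^{d-1}\ep\to\infty$, then under the block sampler the correlation of $Z(\pi^{(0)})$ and $Z(\pi^{(l)})$ is $(1-\ell/n)^l+o(1)$, uniformly in $l$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. By part (1), the threshold $\gamma=1$ for freezing is exact. By part (2), blocks of size $n^\kappa$ with $\gamma/(d-1)<\kappa<1$ decorrelate the score on the time scale $n^{1-\kappa}$, although a single step may be very expensive.

\subsection{Pseudo likelihood}

\begin{theorem}\label{thm:ple}
Consider the model (\ref{eq:density}).
\begin{enumerate}
\item[(1)] If $n^2\ep\to0$ and $n\ell^{d-2}\ep\to0$, then with probability tending to one every pseudo likelihood of width $\ell$ is constant or strictly decreasing on $\R$. In particular, if $n^2\ep\to0$, then PLE does not exist with probability tending to one.
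\item[(2)] If $n\ep\to0$ and $n^2\ep\to\infty$, then for every $\delta_n=o((n^2\ep)^{-1/2})$,
\[
\Pr\big(\text{PLE exists and }|\hat\theta_{\rm PLE}/\theta-1|\le\delta_n\big)\to0 .
\]
In particular, this holds for $\delta_n=C/\sqrt n$ with any constant $C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ple}. Sei and Yano (2024, Theorem~4) showed that existence of PLE implies existence of CLE. For $d\ge4$ the converse fails by a polynomial factor in the sample size: CLE is efficient once $n\gg\ep^{-1/(d-1)}$, while PLE does not exist as long as $n\ll\ep^{-1/2}$.

\begin{example}
Let $d=4$ and $\ep=n^{-5/2}$, so that CLE is efficient. With high probability, no pseudo likelihood of width $n^{0.7}$ determines an estimate, and a sampler of width $n^{0.7}$ breaks no row in $\exp(n^{0.19})$ steps. The Monte Carlo estimate of the conditional Fisher information, which is the variance of $h_*$ along the run, is then exactly zero.
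\end{example}

\begin{remark}
Theorem~\ref{thm:frozen} and the non-existence of PLE also hold if one fits the full Gaussian model with a parameter for each product $x_ix_j$. The conditional distribution at the true parameter is unchanged, and the proof of Theorem~\ref{thm:ple}(1) shows that the pseudo likelihood decreases along every line with direction $(1,\ldots,1)$.
\end{remark}

\subsection{A model that does not depend on the sample size}

The effective value of $\ep$ is the noise level divided by the spread of the data. It can therefore be small in the tails of a fixed distribution. Let $d=3$, $W_j=4^j$ and $E=\bigcup_{j\ge1}[7W_j,9W_j]$. For summable weights $\mu_j\in(0,1]$, define the density
\begin{equation}\label{eq:fixed}
p(x)\propto e^{-S(x)^2/2}\,1_E(x_1)\,1_E(x_2)\sum_{j\ge1}\frac{\mu_j}{W_j^2}\,1_{[-17W_j,-15W_j]}(x_3).
\end{equation}

\begin{theorem}\label{thm:fixed}
Take either of the following choices.
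\begin{enumerate}
\item[(a)] $\mu_j=4^{-\alpha j}$ with $\alpha>2$, and $\ell_n=n^{1/(10\alpha+7)}$.
\item[(b)] $\mu_j=2^{-j^2/8}$ and $\ell_n=2^{\sqrt{\log_2n}/2}$.
\end{enumerate}
Then (\ref{eq:fixed}) is a minimum information dependence model with $h(x)=x_1x_2+x_1x_3+x_2x_3$ and $\theta=-1$. Its marginals have tails $O(t^{-\alpha})$ in case (a) and finite moments of all orders in case (b). For every sampler of width $\ell_n$, run at $\theta=-1$ from the data, $\min\{D_l:l\le\exp(\ell_n^2)\}\to1$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. In case (b), the bound exceeds $\exp((\log n)^C)$ for every $C$. The model lies in the class of polynomial statistics covered by Corollary~2 of Sei and Yano (2024). Here only a vanishing fraction of the rows is shown to be frozen, and we make no claim about a loss in estimation.

\section{Future directions}\label{sec:future}

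We have not determined the exact width at which freezing ends. Theorems~\ref{thm:frozen} and~\ref{thm:converse} leave open the exponents between $(\gamma-1)/(d-2)$ and $\gamma/(d-1)$. This interval shrinks to a point as $\gamma\to d-1$. For $\gamma<1$, we have shown that the rows move, but not that the exchange algorithm mixes rapidly.

Theorem~\ref{thm:cle}(1) treats one parameter. Efficiency in the full Gaussian model would need a bound on the information of $M$ in directions other than that of the Ornstein--Uhlenbeck flow.

Our lower bounds concern local algorithms for conditional inference. Estimating $\theta$ is of course easy if the marginals are known to be Gaussian. We do not know whether a non-local algorithm can sample from (\ref{eq:cond}) in polynomial time for $1<\gamma<d-1$.

\appendix
\section{Proof of the results}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $k$ or $\ep$ and may change from line to line.

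\subsection{Preparation}\label{app:prep}

Several lemmas hold for any density $q$ on $\R^d$ such that
\begin{equation}\label{eq:class}
q(x)\le\frac A\ep\exp\Big(-\frac{S(x)^2}{A\ep^2}-\frac{|x|^2}3\Big),
\end{equation}
where $A$ is a constant and $0<\ep\le1$. For $\lambda\le1/2$, the density $p_\lambda$ satisfies this with $A=4d$, since $2/3\le a\le1$ and $\beta\ge1/(2d\lambda)$.

For an array $x=(x_i(t))\in\R^{k\times d}$ and $\tau\in\Sym_k^d$, let $x^\tau$ be the array with rows $(x_i(\tau_i(t)))_{i=1}^d$. Let $S_t$ and $S'_t$ be the row sums of $x$ and $x^\tau$. Let $G(\tau)$ be the multigraph of Section~\ref{sec:model} between the rows of $x$ and those of $x^\tau$, and call $\tau$ \emph{connected} if $G(\tau)$ is. With $\phi$ the standard normal density on $\R^{k\times d}$, put
\[
V(\tau)=\int\frac{q^{\otimes k}(x)\,q^{\otimes k}(x^\tau)}{\phi(x)}\,\dd x,
\qquad v_k=\frac1{(k!)^d}\sum_{\tau\text{ connected}}V(\tau).
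\]

\begin{lemma}\label{lem:tree}
Assume (\ref{eq:class}). Let $\tau\in\Sym_k^d$ be connected, $x\sim q^{\otimes k}$ and $B\ge1$. Then
\[
\Pr\big(\max_t|S'_t|\le B\ep\big)\le C^k(B\ep)^{k-1},\qquad
\Pr\Big(\sum_t(S'_t)^2\le\sum_tS_t^2\Big)\le C^k\ep^{k-1},\qquad
V(\tau)\le\frac{C^k}\ep .
\]
\end{lemma}

\begin{proof}
Choose a spanning tree of $G(\tau)$ and fix the entries of $x$ outside it. The map from the $2k-1$ entries on the tree to $(S_1,\ldots,S_k,S'_1,\ldots,S'_{k-1})$ is affine. Its matrix is the incidence matrix of a tree with one vertex deleted, and successive removal of leaves shows that its determinant is $\pm1$. Bounding $e^{-x_i(t)^2/6}$ by one on the tree gives, for every $F\ge0$,
\begin{equation}\label{eq:tree}
\int F(S_1,\ldots,S_k,S'_1,\ldots,S'_{k-1})\,e^{-|x|^2/6}\,\dd x\le C^k\int_{\R^{2k-1}}F .
\end{equation}
We combine this with (\ref{eq:class}). In the first bound, each integral over an $S_t$ cancels a factor $1/\ep$, and each integral over an $S'_t$ gives $2B\ep$. In the second, bound the indicator by $\exp\{\sum_t(S_t^2-(S'_t)^2)/(2A\ep^2)\}$, so that each of the $2k-1$ integrals gives $C\ep$. In the third, the integrand is at most
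\[
C^k\ep^{-2k}\exp\Big(-\sum_t\frac{S_t^2+(S'_t)^2}{A\ep^2}-\frac{|x|^2}6\Big),
\]
and each of the $2k-1$ integrals again gives $C\ep$.
\end{proof}

\begin{lemma}\label{lem:components}
Suppose that $v_k\le De^{\eta k}/\ep$ for all $k$, and put $z=De^{d-2}n^2/(n^{d-1}\ep)$. Let $\mathcal C_r$ be the set of $\sigma\in\Sym_n^d$ for which $G(\sigma)$ has $r$ components. Then
\[
\frac1{(n!)^d}\sum_{\sigma\in\mathcal C_r}V(\sigma)\le e^{\eta n}n^{d-2}\frac{z^r}{(r!)^2}.
\]
\end{lemma}

\begin{proof}
The integral $V(\sigma)$ factorizes over the components. The vertex sets of an ordered list of components with sizes $k_1,\ldots,k_r$ can be chosen in $(n!/\prod_jk_j!)^2$ ways. The left side therefore equals
\[
\frac1{r!}\sum_{k_1+\cdots+k_r=n}\Big(\frac{\prod_jk_j!}{n!}\Big)^{d-2}\prod_jv_{k_j}.
\]
This sum has at most $n^r/r!$ terms, and $\prod_jk_j!\le(n-r+1)!$. It remains to apply, with $m=r-1$, the inequality
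\begin{equation}\label{eq:falling}
\frac{n!}{(n-m)!}\ge(n!)^{m/n}\ge\Big(\frac ne\Big)^m,\qquad 0\le m\le n.
\end{equation}
\end{proof}

Finally, define
\begin{equation}\label{eq:g}
g(x)=\frac1{(n!)^d}\sum_{\sigma\in\Sym_n^d}q^{\otimes n}(x^\sigma).
\end{equation}
This is the density of the sample after its columns have been shuffled independently. Up to a constant factor, it is the likelihood of $M$.

\subsection{Proof of Theorem~\ref{thm:cle}(1)}\label{app:cle}

For the Gaussian density, the factor $C^k$ in Lemma~\ref{lem:tree} can be made subexponential on average.

\begin{lemma}\label{lem:subexp}
For every $\eta>0$ there is $D$ such that $v_k\le De^{\eta k}/\ep$ for all $k\ge1$ and all $q=p_\lambda$ with $0<\lambda\le1/2$.
\end{lemma}

\begin{proof}
We write $V_\lambda$ for $V$ to show the dependence on $\lambda$.

\textbf{First step: two determinant formulas.}
Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the densities $p_\lambda^{\otimes k}(x)$ and $p_\lambda^{\otimes k}(x^\tau)$ on $\R^{dk}$. Put $R=\Sigma-\mathrm{Id}$ and $R'=\Sigma'-\mathrm{Id}$. If $N$ is the $2k\times dk$ incidence matrix of $G(\tau)$, then
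\[
\Sigma^{-1}+(\Sigma')^{-1}-\mathrm{Id}=(2a-1)\mathrm{Id}+\beta N^\top N,
\]
which is positive definite. Gaussian integration gives
\begin{equation}\label{eq:det1}
V_\lambda(\tau)=(\det\Sigma)^{-1}\det\{\Sigma^{-1}+(\Sigma')^{-1}-\mathrm{Id}\}^{-1/2}=\det(\mathrm{Id}-RR')^{-1/2}.
\end{equation}
Since $G(\tau)$ is bipartite, $NN^\top$ is similar to its Laplacian $\Lambda$. With $w=(2a-1)/\beta$, the middle expression becomes
\begin{equation}\label{eq:det2}
V_\lambda(\tau)=\zeta(\lambda)^k\det(w\,\mathrm{Id}+\Lambda)^{-1/2},
\qquad \zeta(\lambda)=a^{d-1}(2a-1)^{-d/2}\,\frac w\lambda .
\end{equation}
Both $w/\lambda$ and $\zeta$ extend to positive continuous functions on $[0,1/2]$.

\textbf{Second step: the case $\lambda\ge\lambda_0$.}
Fix $\lambda_0\in(0,1/2]$, and let $\tau$ be uniform on $\Sym_k^d$. The matrices $R$ and $R'$ have operator norm $1-\lambda\le1-\lambda_0$. By (\ref{eq:det1}),
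\[
\log V_\lambda(\tau)=\sum_{m\ge1}\frac{\operatorname{tr}(RR')^m}{2m}\le\frac{\eta k}2+\sum_{m\le m_0}|\operatorname{tr}(RR')^m|
\]
for some $m_0$ depending only on $d$, $\eta$ and $\lambda_0$.

The matrix $R$ links only distinct entries in the same row of $x$, and $R'$ does the same for $x^\tau$. A nonzero diagonal element of $(RR')^m$ thus requires a closed non-backtracking walk of length $2m$ through the corresponding edge of $G(\tau)$. Such a walk contains a cycle of length at most $2m$, where two parallel edges count as a cycle. Let $\omega$ be the largest number of vertex-disjoint cycles of length at most $2m_0$. Every such cycle meets a fixed family of $\omega$ disjoint ones. Since the degrees are bounded, at most $C\omega$ diagonal elements are nonzero, and each has modulus at most one. Hence $\log V_\lambda(\tau)\le\eta k/2+C\omega$.

Color each edge by its variable. The $d$ color classes are independent uniform perfect matchings. By (\ref{eq:falling}), any $m$ prescribed colored edges are all present with probability at most $(e/k)^m$. There are at most $(kd)^m$ possible colored cycles of length $m$. A union bound over families of $j$ disjoint cycles yields
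\[
\Pr(\omega\ge j)\le\frac1{j!}\Big(\sum_{m\le2m_0}(ed)^m\Big)^j .
\]
Thus $\E e^{C\omega}$ is bounded uniformly in $k$, and
\begin{equation}\label{eq:warm}
v_k\le\E V_\lambda(\tau)\le C(\eta,\lambda_0)\,e^{\eta k/2},\qquad\lambda_0\le\lambda\le1/2 .
\end{equation}

\textbf{Final step: the case $\lambda<\lambda_0$.}
Let $\tau$ be connected, and let $T$ be the number of spanning trees of $G(\tau)$. The matrix-forest theorem (Chebotarev and Shamis, 1997) states that $\det(w\,\mathrm{Id}+\Lambda)=\sum_{r\ge1}F_rw^r$, where $F_r$ counts the spanning forests with $r$ components and one marked vertex in each component. Every such forest arises from a spanning tree by deleting $r-1$ edges and marking $r$ vertices. Therefore
$F_r\le T\binom{2k-1}{r-1}\binom{2k}r\le T\binom{2k}r^2$, while $F_1\ge T$. For all $w>0$ we obtain
\[
wT\le\det(w\,\mathrm{Id}+\Lambda)\le T(1+\sqrt w)^{4k}.
\]
Let $w_0$ be the value of $w$ at $\lambda_0$. We use the lower bound at $w$ and the upper bound at $w_0$ in (\ref{eq:det2}), which gives
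\[
V_\lambda(\tau)\le w^{-1/2}\Big\{\frac{\zeta(\lambda)}{\zeta(\lambda_0)}(1+\sqrt{w_0})^2\Big\}^kV_{\lambda_0}(\tau).
\]
Choose $\lambda_0$ so small that the expression in braces is at most $e^{\eta/2}$ for all $\lambda<\lambda_0$. Since $w^{-1/2}\le C/\ep$, the lemma follows from (\ref{eq:warm}).
\end{proof}

Write $\lambda(s)=1-e^{-2s}$, and let $g_s$ be the density (\ref{eq:g}) for $q=p_{\lambda(s)}$. Define
\[
K(s)=\int g_s\log\frac{g_s}\phi,\qquad I(s)=\int g_s\,(\partial_s\log g_s)^2 .
\]

\begin{lemma}\label{lem:fisher}
The function $I$ is nonincreasing, and $s^2I(s)\le8K(s/4)$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Let $Y_0$ be a column-shuffled sample from the singular Gaussian law with $\lambda=0$, and let $Y'$ be an independent standard normal array. Then $g_s$ is the density of $Y_s=e^{-s}Y_0+\sqrt{\lambda(s)}\,Y'$, so $(g_s)$ is an Ornstein--Uhlenbeck flow. In particular, $g_{s+t}$ is obtained from $g_s$ by a Markov kernel that does not depend on $s$. The data processing inequality gives $I(s+t)\le I(s)$.

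Put $u=\log(g_s/\phi)$ and $J(s)=\int g_s|\nabla u|^2$. Since $g_s$ is a finite mixture of nondegenerate Gaussian densities, all derivatives of $u$ grow at most polynomially, locally uniformly in $s>0$. This justifies differentiation under the integral and integration by parts. The de Bruijn and Bakry--\'Emery identities for the flow (Bakry, Gentil and Ledoux, 2014, Chapter~5) are
\[
K'=-J,\qquad J'=-2\int g_s\|\nabla^2u\|_{\rm HS}^2-2J .
\]
The flow equation reads $\partial_su=\Delta u+\nabla\log g_s\cdot\nabla u$. Squaring and integrating by parts gives the integrated Bochner formula
\[
I(s)=\int g_s\|\nabla^2u\|_{\rm HS}^2-\int g_s\,(\nabla u)^\top(\nabla^2\log g_s)\nabla u .
\]
In the positive semidefinite order, we also have
\[
\nabla^2\log g_s(y)=-\frac{\mathrm{Id}}{\lambda(s)}+\frac{\operatorname{Cov}(e^{-s}Y_0\mid Y_s=y)}{\lambda(s)^2}\succeq-\frac{\mathrm{Id}}{\lambda(s)} .
\]
It follows that $I\le-J'/2+J/\lambda$. The functions $I$, $J$ and $K$ are nonnegative and nonincreasing. Hence $J(s/2)\le4K(s/4)/s$, and with $\lambda(s/2)\ge s/2$ we conclude that
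\[
\frac s2I(s)\le\int_{s/2}^sI(t)\,\dd t\le\frac{J(s/2)}2+\frac{K(s/2)}{\lambda(s/2)}\le\frac{4K(s/4)}s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cle}(1)]
By Jensen's inequality, Lemmas~\ref{lem:components} and~\ref{lem:subexp}, and $\sum_rz^r/(r!)^2\le e^{2\sqrt z}$,
\[
K(s)\le\log\int\frac{g_s^2}\phi=\log\Big\{\frac1{(n!)^d}\sum_\sigma V(\sigma)\Big\}
\le\eta n+(d-2)\log n+\frac{C(\eta)\,n}{\sqrt{n^{d-1}\ep}} .
\]
As $\eta$ is arbitrary, $K(s)=o(n)$. The same holds for $K(s/4)$, because $\lambda(s)/4\le\lambda(s/4)\le\lambda(s)$. Lemma~\ref{lem:fisher} gives $I(s)=o(n/s^2)$. Since $s\asymp\lambda$ and $|\dd s/\dd\theta|\asymp\lambda^2$, the Fisher information of $M$ about $\theta$ is $o(n\lambda^2)=o(n\I)$.

Fix $t\in\R$, put $\theta'=\theta+t/\sqrt{n\I}$, and let $s'$ correspond to $\theta'$. Then $s'/s=1+O(n^{-1/2})$. The bound on $I$ applies equally at $\min(s,s')$, so
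\[
\|\sqrt{g_{s'}}-\sqrt{g_s}\|_2\le\tfrac12|s'-s|\sqrt{I(\min(s,s'))}\to0 .
\]
Thus the log likelihood ratio of $M$ between $\theta'$ and $\theta$ is $o_P(1)$.

The covariance matrix of $p_\lambda$ has two eigenvalues, with multiplicities $d_1=1$ and $d_2=d-1$. In passing to $\theta'$, their logarithms change by amounts $\delta_j=O(n^{-1/2})$. For independent $X_j\sim\chi^2_{nd_j}$, the full log likelihood ratio is
\[
\frac12\sum_{j=1}^2\{(1-e^{-\delta_j})X_j-nd_j\delta_j\}=t\Delta_n-\frac{t^2}2+o_P(1),
\]
where $\Delta_n=Z(\pi^{(0)})/\sqrt{n\I}\to N(0,1)$. The conditional log likelihood ratio is the difference of these two ratios, so it has the same expansion. It is also concave in $t$. Concave random functions with this pointwise expansion have a maximizer with probability tending to one, and it equals $\Delta_n+o_P(1)$ (Hjort and Pollard, 1993).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

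We show that the conditional distribution lies far from the data, and that a sampler stays close to the data. In both lemmas, the observations are independent with a density $q$ satisfying (\ref{eq:class}).

\begin{lemma}\label{lem:overlap}
If $n^{d-1}\ep\to\infty$, then the conditional distribution given $M$ assigns mass $o_P(1)$ to the arrangements that contain at least $n/2$ observed rows.
\end{lemma}

\begin{proof}
Let $\mathcal C=\bigcup_{r\ge n/2}\mathcal C_r$. At the data $x$, the mass in question is at most $\sum_{\sigma\in\mathcal C}q^{\otimes n}(x^\sigma)/\{(n!)^dg(x)\}$. The event $\{g<\phi/n\}$ is invariant under column permutations, so its probability is $\int_{\{g<\phi/n\}}g\le1/n$. The expected mass is therefore at most
\[
\frac1n+\frac n{(n!)^d}\sum_{\sigma\in\mathcal C}V(\sigma)
\le\frac1n+C^nn^{d-1}\sum_{r\ge n/2}\Big(\frac{4e^d}{n^{d-1}\ep}\Big)^r\to0 .
\]
Here we used Lemma~\ref{lem:components} with the bound $v_k\le C^k/\ep$ of Lemma~\ref{lem:tree}, and $r!\ge(r/e)^r$.
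\end{proof}

A row is \emph{good} if its sum has modulus at most $B\ep$, and an arrangement is good if all its rows are. A \emph{rearrangement of size $k$} is a set of $k$ observed rows together with a connected $\tau\in\Sym_k^d$, up to relabeling the new rows. The number of these is at most
\begin{equation}\label{eq:count}
\binom nk(k!)^{d-1}\le n^k(k!)^{d-2}.
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $B\ge1$ and $\ell\ge2$ satisfy $n\ell^{d-2}B\ep\le n^{-\delta}$ for a fixed $\delta>0$. There is a set $U$ of observed rows with $\E|U|=O(n^2B\ep)$ such that the following holds with probability tending to one. In any sequence of good arrangements that starts at the data and has steps of width at most $\ell$, every arrangement contains all observed rows outside $U$.
\end{lemma}

\begin{proof}
Call a rearrangement good if all its new rows are good. By Lemma~\ref{lem:tree} and (\ref{eq:count}), the expected number of good rearrangements of size $k$ is at most
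\[
N_k=n^k(k!)^{d-2}C^k(B\ep)^{k-1}.
\]
Fix an integer $m>\max(1,1/\delta)$. For large $n$ and $k<m\ell$, we have $N_{k+1}/N_k\le Cn(m\ell)^{d-2}B\ep\le1/2$. Hence
\[
\sum_{m<k\le m\ell}N_k\le2N_{m+1}=O\big(n(nB\ep)^m\big)\to0 .
\]
With probability tending to one, there is thus no good rearrangement with size in $(m,m\ell]$. We work on this event. Let $U$ be the set of rows that take part in a good rearrangement with size in $[2,m]$. Then $\E|U|\le\sum_{k=2}^mkN_k=O(n^2B\ep)$.

Take a sequence as in the statement. Refine each step by carrying out its components one at a time. Every row of an intermediate arrangement belongs to one of the two ends of the step, so the refined sequence is good. Each of its steps replaces at most $\ell$ rows.

We claim that all components between the data and any arrangement of the refined sequence have size at most $m$. This is true at the start. If it is true before a step, the step touches at most $\ell$ components, whose sizes add up to at most $m\ell$. Every new component is therefore a good rearrangement of size at most $m\ell$, and hence of size at most $m$. This proves the claim. A row outside $U$ consequently always lies in a component of size one.
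\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Take $B=n^b\log n$. Given $M$, the initial state has the law $f(\cdot\mid M;\theta)$, which the kernels preserve. The rows of each $\pi^{(l)}$ are therefore distributed as an independent sample from $p_\lambda$. The probability that some $\pi^{(l)}$ with $l\le L$ is not good is at most $2n(L+1)e^{-B^2/(2d)}\to0$.

The condition $(d-2)\kappa+b<\gamma-1$ allows us to apply Lemma~\ref{lem:freeze}. With probability tending to one, all broken rows belong to $U$, and $|U|\le n^2B\ep\log n=n^{2-\gamma+b+o(1)}$. This proves (1).

Given the data, the whole run therefore stays in the set of Lemma~\ref{lem:overlap} with probability $1-o_P(1)$. Since $\gamma<d-1$, that set has mass $o_P(1)$ under $f(\cdot\mid M;\theta)$. This proves (2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
(1) By exchangeability, it suffices to show that the first row is broken with probability tending to one. Let $r_l$ be the probability, given $\pi^{(l)}$, that the next step accepts a swap involving position one.

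Fix $R\ge1$, and suppose that the row $x$ in that position has $|x_1|\le R$ and $|S(x)|\le R\ep$. An independent row $y$ satisfies $|y_1-x_1|\le\ep/(R+2)$ and $|S(y)|\le\ep$ with probability at least $c_R\ep$. Swapping $x_1$ and $y_1$ then changes $h_*$ by at most $\ep^2$ in modulus. Since $\beta\ep^2\le1$, this swap is accepted with probability at least $e^{-1}$.

By stationarity and $n\ep\to\infty$, for every $\eta>0$ there is thus $c>0$ such that $\Pr(r_l<c\ep/n)\le\eta$ for all $l$ and all large $n$. By Markov's inequality, $\sum_{l<L}r_l\ge cL\ep/(2n)$ with probability at least $1-2\eta$. On the other hand, the expected sum of the $r_l$ up to the first accepted swap involving position one is at most one. The probability that no such swap occurs by time $L$ is therefore at most $2\eta+2n/(cL\ep)$, which proves (1).

(2) Let $P$ be the transition operator of the block sampler, viewed as a contraction on $L_2(p_\lambda^{\otimes n})$. For a block of $\ell$ rows, let $F$ be the conditional expectation of the score of the block given its marginal order statistics. This is the score of those order statistics. It has mean zero, and variance $o(\ell\I)$ by Theorem~\ref{thm:cle}(1). We have
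\[
PZ=(1-\ell/n)Z+\bar F,
\]
where $\bar F$ is the average of $F$ over all blocks. The variance of a $U$-statistic of order $\ell$ is at most $\ell/n$ times that of its kernel (Hoeffding, 1948). Hence $\|\bar F\|_2=o(\ell/n)\|Z\|_2$. Iteration gives
$\|P^lZ-(1-\ell/n)^lZ\|_2\le(n/\ell)\|\bar F\|_2=o(\|Z\|_2)$, uniformly in $l$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ple} and Theorem~\ref{thm:cle}(2)}\label{app:ple}

\begin{proof}[Proof of Theorem~\ref{thm:ple}(1) and Theorem~\ref{thm:cle}(2)]
By Lemma~\ref{lem:tree} and (\ref{eq:count}), the expected number of rearrangements with size in $[2,\ell]$ that do not increase the sum of $S^2$ is at most
$\sum_{k=2}^\ell n^k(k!)^{d-2}C^k\ep^{k-1}$.
The ratio of consecutive terms is at most $Cn\ell^{d-2}\ep\to0$, so the sum is $O(n^2\ep)\to0$.

Suppose that no such rearrangement exists. Summing over components shows that $h_*(\pi)\ge h_*(\pi^{(0)})$ whenever $(\pi^{(0)},\pi)$ has width at most $\ell$, with equality only if $\pi$ has the same rows as the data. Each factor of a pseudo likelihood of width $\ell$ is then constant or strictly decreasing in $\theta$. For PLE, every factor is strictly decreasing.

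If $n^{d-1}\ep\to0$, then also $n^2\ep\to0$, and we may take $\ell=n$. The conditional likelihood is then strictly decreasing, so CLE does not exist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ple}(2)]
\textbf{First step: the estimating equation.}
For rows $s<t$, let $\Delta x_i$ and $\Delta S$ be the differences of their $i$-th coordinates and of their sums. Put $y_{st}=\sqrt\beta\,\Delta S/2$, a centered normal variable with bounded variance, and
\[
\xi^i_{st}=\beta\,\Delta x_i(\Delta x_i-\Delta S)=\beta(\Delta x_i-\Delta S/2)^2-y_{st}^2 .
\]
At the parameter value $r\theta$, the factor of the pseudo likelihood for this swap is $(1+e^{-r\xi^i_{st}})^{-1}$. Thus $\hat\theta_{\rm PLE}/\theta$ is a zero of
\[
\Xi(r)=\sum_{s<t}\sum_{i=1}^d\frac{\xi^i_{st}}{1+e^{r\xi^i_{st}}}.
\]
Each term of $\Xi(1)$ is a conditional score and has mean zero. Its modulus is at most $C(1+y_{st}^2)e^{-(\xi^i_{st})_+/4}$.

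Given $S(x)$, the coordinate $x_i$ is normal with mean $S(x)/d$ and variance in $[2/3,1]$. Conditioning on all row sums and on one of the two rows, we obtain
\begin{equation}\label{eq:leaf}
\E\big[e^{-(\xi^i_{st})_+/4}\mid S_1,\ldots,S_n,\,x(s)\big]\le C\ep(1+|y_{st}|),
\end{equation}
and the same with $x(t)$ in place of $x(s)$.

\textbf{Second step: asymptotic normality of $\Xi(1)$.}
Consider a product of a fixed number of terms of $\Xi(1)$, and the multigraph formed by their pairs $(s,t)$. Choose a spanning forest and integrate out its leaves one at a time by (\ref{eq:leaf}). The expectation of the product is $O(\ep^j)$, where $j$ is the number of edges of the forest.

A joint cumulant of terms vanishes unless their multigraph is connected. Suppose that it is connected and has $v$ vertices. The cumulant is a linear combination of products of moments, indexed by partitions of the terms. For any partition, spanning forests of the parts together connect all $v$ vertices, so they have at least $v-1$ edges in total. The cumulant is therefore $O(\ep^{v-1})$. Since $n\ep\to0$, the $m$-th cumulant of $\Xi(1)$ is
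\[
O\Big(\sum_{v=2}^{m+1}n^v\ep^{v-1}\Big)=O(n^2\ep).
\]

For the variance from below, note that $\Pr(1\le\xi^1_{12}\le2)\ge c\ep$. For $i\ne j$, the pair $(x_i,x_j)$ has a bounded density given $S(x)$ because $d\ge3$. The product of the $i$-th and $j$-th terms for one pair of rows thus has expectation $O(\ep^2)$. Hence the sum of the $d$ terms for one pair has variance at least $c\ep$. The covariances between the kernels of a $U$-statistic are nonnegative, so $\operatorname{Var}\Xi(1)\asymp n^2\ep\to\infty$. All standardized cumulants of order at least three tend to zero, and $\Xi(1)/\sqrt{\operatorname{Var}\Xi(1)}\to N(0,1)$.

\textbf{Final step: location of the zero.}
For $r\ge1/2$, we have $|\Xi'(r)|\le C\sum_{s<t}\sum_ie^{-|\xi^i_{st}|/4}$. The right side has expectation $O(n^2\ep)$ by (\ref{eq:leaf}). Therefore
\[
\sup_{|r-1|\le\delta_n}|\Xi(r)-\Xi(1)|=O_P(\delta_nn^2\ep)=o_P(\sqrt{n^2\ep}).
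\]
By the second step, $\Xi$ has no zero in $[1-\delta_n,1+\delta_n]$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
\textbf{First step: properties of the density.}
Each coordinate of a point in the support lies in one of the intervals in (\ref{eq:fixed}). Let $j_1,j_2,j_3$ be their indices, and let $J$ be the largest. Suppose that the indices are not all equal. If $j_3=J$, then $S\le(9+9/4-15)W_J$. If $j_3<J$, then $S\ge(7-17/4)W_J$. In both cases,
\begin{equation}\label{eq:cross}
|S(x)|>W_J .
\end{equation}
For a given $J$, these points have volume $O(W_J^3)$. They contribute $O(W_J^3e^{-W_J^2/4})$ to $\E e^{S^2/4}$.

The box $Q_j=[7W_j,9W_j]^2\times[-17W_j,-15W_j]$ has probability of order $\mu_j$, and it contributes $O(\mu_j)$ to $\E e^{S^2/4}$. Hence $\E e^{S^2/4}<\infty$ and $\Pr(J=j)=O(\mu_j)$, which gives the stated tails and moments.

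The density is $e^{-h(x)}$ times a product of univariate functions. It is bounded and has finite second moments, so $h$ and the logarithm of its ratio to the product of its marginals are integrable. It is therefore the minimum information dependence model with these marginals and $\theta=-1$.

\textbf{Second step: choice of a scale.}
Let $j$ be the largest index with $n\mu_j\ge W_j^{3/5}$, and put $W=W_j$. In both cases, $\mu_j/\mu_{j+1}=O(W^{1/8})$. With probability tending to one, the number $k$ of observations in $Q_j$ thus satisfies
\[
cW^{3/5}\le k\le W^{3/4}.
\]
In case (a) we have $W\asymp n^{1/(\alpha+3/5)}$, and in case (b) we have $j\sim\sqrt{8\log_2n}$. In either case, $\ell_n\le W^{1/10}$ for large $n$, and $\log n=o(W^{1/5})$.

Condition on which observations fall in $Q_j$. Subtract the center $(8W,8W,-16W)$ from them and divide by $W$. They are then independent with density proportional to $e^{-S(x)^2/(2\ep^2)}$ on $[-1,1]^3$, where $\ep=1/W$. This density satisfies (\ref{eq:class}). With $B=W^{1/9}$,
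\[
k\ell_nB\ep\le W^{-7/180},\qquad k^2\ep\ge cW^{1/5}\to\infty .
\]
Lemmas~\ref{lem:overlap} and~\ref{lem:freeze} therefore apply to these $k$ observations.

\textbf{Final step: confinement of the sampler.}
Let $L=\exp(\ell_n^2)\le\exp(W^{1/5})$. By stationarity, the probability that some row of some $\pi^{(l)}$ with $l\le L$ has $|S|>B$ on the original scale is at most $Cn(L+1)e^{-B^2/4}\to0$. Outside this event, (\ref{eq:cross}) and $B<W$ show that values with index $j$ are only ever combined with each other. Their rows form a sequence of good arrangements with steps of width at most $\ell_n$. By Lemma~\ref{lem:freeze}, only $O_P(k^2B\ep)=o_P(k)$ of these rows are broken.

With probability tending to one, the run thus stays in the set $\mathcal A$ of arrangements that combine the values of these $k$ observations among themselves and keep at least $k/2$ of them as rows. Conditionally on the first requirement, the distribution (\ref{eq:cond}) factorizes, and one factor is the conditional distribution of the $k$ observations given their own order statistics. Lemma~\ref{lem:overlap} gives $f(\mathcal A\mid M;-1)=o_P(1)$, and the assertion follows.
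\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{Proc. 49th IEEE Symposium on Foundations of Computer Science}.
\item Adomaityte, U., Toshniwal, A., Sicuro, G. and Zdeborov\'a, L. (2022). Planted matching problems on random hypergraphs. \emph{Phys. Rev. E} \textbf{106}.
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} \textbf{131}.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Chebotarev, P. and Shamis, E. (1997). The matrix-forest theorem and measuring relations in small social groups. \emph{Autom. Remote Control} \textbf{58}.
\item DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Ann. Statist.} \textbf{8}.
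\item De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \emph{J. Symbolic Comput.} \textbf{41}.
\item Dyer, M., Jerrum, M. and M\"uller, H. (2017). On the switch Markov chain for perfect matchings. \emph{J. ACM} \textbf{64}.
\item Gamarnik, D. (2021). The overlap gap property: a topological barrier to optimizing over random structures. \emph{Proc. Natl. Acad. Sci. USA} \textbf{118}.
\item Gong, S., Wu, Y. and Xu, J. (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}.
\item Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} \textbf{51}.
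\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv preprint.
\item Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.
\item Martin, O. C., M\'ezard, M. and Rivoire, O. (2004). Frozen glass phase in the multi-index matching problem. \emph{Phys. Rev. Lett.} \textbf{93}.
\item Sei, T. and Yano, K. (2024). Minimum information dependence modeling. \emph{Bernoulli} \textbf{30}. arXiv:2206.06792.
\end{list}}

\end{document}
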